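# Scalar curvature and the second term of the minimax risk for density estimation on manifolds of bounded geometry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Density estimation under $L_2$ loss is studied over Sobolev balls of order $s$ on a complete $m$-dimensional Riemannian manifold of bounded geometry, with no symmetry assumption. We show that the scalar curvature $S$ enters the minimax risk itself, through the operator $L=\Delta-\frac{m}{6(m+2s-2)}S$. Let $m\ge3$ and $s>1$, and centre the ball at a density $u^2$ with $u$ smooth and compactly supported. Then the minimax risk is Pinsker's term plus an explicit second term proportional to $\langle Lu,u\rangle$. For the ball centred at zero on a noncompact manifold, with $m\ge2$ and $s>2$, the lower limit of the normalized second-order coefficient is the bottom of the essential spectrum of $L$. This lower limit is a limit if, for example, the volume growth is uniformly subexponential.

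*AMS subject classifications:* primary 62G07; secondary 62C20, 58J50.

*Keywords:* Kernel density estimator; Riemannian manifolds; Second-order minimax risk; Scalar curvature; Essential spectrum.

## 1. Introduction

We ask how the geometry of a Riemannian manifold affects the accuracy with which a density on it can be estimated. On closed manifolds, Hendriks [15] used eigenfunction expansions and Pelletier [22] used geodesic kernels. Kim and Park [18] defined a kernel estimator on a complete manifold through the exponential map. Their Theorem 1 expands its bias and variance in terms of curvature. Their Theorems 2 and 3 give the order of the $L_2$ minimax risk for Hölder densities on a coordinate cube. Later work treats unknown submanifolds [4], metric spaces [6], spectral sparsity [19], and further properties of kernel smoothers [3,20].

Two features of the existing results motivate this paper.

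- The curvature terms in [18] belong to one estimator and change with its kernel and normalization. The minimax statements hold only up to constants. They cannot tell whether curvature makes the problem harder.
- Exact constants go back to Pinsker [24]. For densities they were found in [9,14,25,7], and first-order results on compact manifolds appear in [10,2] for various observation models. The closest second-order result we know is that of Allard [1]. It concerns the Gaussian sequence model for a bounded Euclidean domain, where the second term comes from the boundary.

We determine the curvature term in the risk of the best of all estimators, with the loss integrated over the whole manifold. As in Pinsker's theory, we use Sobolev balls in place of Hölder classes. The answer is governed by a Schrödinger operator on the sample space. A link between second-order minimaxity and positive solutions of a Schrödinger equation was found by Levit [21] in parametric models, where the operator acts on the parameter space.

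Throughout, $M$ is connected, complete and without boundary, and has dimension $m\ge2$. It has *bounded geometry*: the injectivity radius is positive, and the curvature tensor and each of its covariant derivatives are bounded. Every closed manifold qualifies.

Put $\Delta=-\operatorname{div}\operatorname{grad}\ge0$, $D=\Delta^{1/2}$ and $E_\mu=1_{[0,\mu]}(D)$, and let $\|\cdot\|$ be the $L_2(M)$ norm. Let $X_1,\dots,X_n$ be i.i.d. with density $f$, and fix $s>1$. The *centre* $f_0$ is either $0$ or a density in $C_c^\infty(M)$.

Call $\psi\in C^\infty(M)$ *admissible* if $\nabla^j\psi$ is bounded for each $j\ge1$. The operator
$$Y=[\Delta,\psi]=(\Delta\psi)-2\langle\nabla\psi,\nabla\,\cdot\,\rangle$$
is then antisymmetric.

**Definition 1.** Let $\psi$ be admissible, let $\chi\in C_c^\infty(0,1)$ with $0\le\chi\le1$, and put $\gamma(r)=\sqrt{s/2}\,\chi(r)/r$. For $0<h<1$ set
$$A=\min\{(hD)^s,1\}\,(I-E_{\log(1/h)}),\qquad B=h^2\gamma(hD)Y\gamma(hD),\qquad K_h=I-e^{-B}A .$$
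Since $K_h=K_hE_{1/h}$, this operator has a kernel. The estimator is
$$\hat f_n(x)=\frac1n\sum_{i=1}^nK_h(x,X_i)+f_0(x)-K_hf_0(x).\tag{1}$$

For $\psi=0$ this is Pinsker's filter with the lowest frequencies left unshrunk. The orthogonal factor $e^{-B}$ changes the variance and leaves the norm of the bias unchanged.

Section 2 gives the bias and variance of (1). Section 3 states the minimax theorems. Appendix A collects the geometric tools, and Appendix B proves the theorems.

## 2. Asymptotic behavior

Let $\omega_{m-1}$ be the area of the unit sphere in $\mathbb R^m$, and put $\omega=\omega_{m-1}/(2\pi)^m$. Define
$$c_0=\frac{2\omega s^2}{m(m+s)(m+2s)},\quad c_1=\frac{\omega s}{(m+s)(m+2s)},\quad c_2=\frac{\omega s^2}{m(m+s-2)},$$
$$\alpha=\frac{m}{6(m+2s-2)},\qquad L=\Delta-\alpha S,\qquad \mathcal E(u)=\int_M\big(|\nabla u|^2-\alpha Su^2\big).$$
We write $\check\phi$ for the inverse Fourier transform of $\phi(|\xi|)$ on $\mathbb R^m$, and $\langle\mu\rangle=1+|\mu|$. The symbol $O(h^\infty)$ means $O(h^l)$ for every $l$. Facts (A1)–(A4) and the radius $\iota$ are given in Appendix A.

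The first lemma compares smooth spectral kernels with the exponential-map kernels of [18].

**Lemma 1.** *Let $\phi$ be an even Schwartz function. Let $\eta$ be smooth, equal to $1$ on $[0,\iota]$ and to $0$ on $[2\iota,\infty)$. Put*
$$e(x,y)=\phi(hD)(x,y)-h^{-m}\check\phi\big(h^{-1}\exp_x^{-1}y\big)\,\eta(d(x,y)).$$
*Then $e$ and $h\nabla_xe$ have $L_2$ norm $O(h^{2-m/2})$ in either variable, uniformly in the other.*

**Proof.** Fix an even Schwartz function $\rho$ with $\hat\rho$ supported in $[-\iota,\iota]$ and equal to $1$ near $0$. The function $F=\phi(h\,\cdot)*\rho$ differs from $\phi(h\,\cdot)$ by $O(h^\infty)$ in each Schwartz seminorm. By (A1) we may replace one by the other. In (A2), the $j$th term is then $h^{2j-m}U_j$ times a Schwartz function of $d/h$, and the remainder is negligible. Finally, $U_0=1+O(d^2)$ and $\nabla U_0=O(d)$. □

The variance also involves a multiplier that is not smooth. The next lemma is a Riesz-mean estimate in the manner of Hörmander [16].

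**Lemma 2.** *Let $\Phi(r)=(1-|r|^s)_+^2$. Uniformly in $x$,*
$$\Phi(hD)(x,x)=c_0h^{-m}+c_2\alpha S(x)h^{2-m}+o(h^{2-m}).$$

**Proof.** Put $\vartheta=\min(s,2)>1$, $\Phi_h=\Phi(h\,\cdot)$ and $F=\Phi_h*\rho$. The form of the singularities of $\Phi$ at $0$ and $\pm1$ gives $\hat\Phi(t)=\sum_{r\in\{0,\pm1\}}e^{-irt}a_r(t)$ with $a_r^{(j)}(t)=O(|t|^{-1-\vartheta-j})$. Integrating by parts in the Fourier inversion formula, we get for $\mu\ge0$ and every $l$
$$|F-\Phi_h|(\mu)+|F'-\Phi_h'|(\mu)\le C_lh^\vartheta\big(\langle\mu\rangle^{-l}+\langle\mu-1/h\rangle^{-l}\big).\tag{2}$$
By (2) and (6), $F(D)(x,x)-\Phi(hD)(x,x)=O(h^{\vartheta+1-m})=o(h^{2-m})$.

Now apply (A2) to $F$. By (2), the terms $j=0,1$ equal, up to the same error,
$$\omega h^{-m}\int_0^1\Phi\, r^{m-1}dr=c_0h^{-m},\qquad -\frac{\omega S}{12}h^{2-m}\int_0^1\Phi'\, r^{m-2}dr=c_2\alpha Sh^{2-m}.$$

The function $\Phi_h'$ vanishes at $0$ and is $(\vartheta-1)$-Hölder with constant $Ch^\vartheta$. Hence $|F'|\le Ch^\vartheta\langle\mu\rangle$, and $|F^{(i)}|\le C_ih^\vartheta$ for $i\ge2$. As $F$ is even, this gives $|\mathcal D^jF|\le C_jh^\vartheta\langle\mu\rangle^{-2}$ for $j\ge2$, with rapid decay beyond $2/h$. These terms contribute $O(h^{\vartheta+2-m}\log(1/h))$. The remainder is at most $C\int|t\hat F(t)|dt=O(h)$. □

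**Theorem 1.** *Let $m\ge2$ and $s>1$. Fix $\psi$ and $\chi$, and put $\theta_j=(m+s-2)\int_0^1\chi^jr^{m+s-3}dr$. For every density $f$ in the domain of $D^s$,*
$$\|\mathbb E\hat f_n-f\|^2=\|A(f-f_0)\|^2\le h^{2s}\|D^s(I-E_{\log(1/h)})(f-f_0)\|^2 .$$
*As $h\to0$, uniformly in $f$,*
$$n\int_M\operatorname{Var}\hat f_n=c_0h^{-m}-c_2h^{2-m}\int_M\big(\theta_2\Delta\psi-\theta_4|\nabla\psi|^2-\alpha S\big)f-\|K_hf\|^2+o(h^{2-m}).$$

**Remark 1.** As $\chi\uparrow1$, the function in parentheses tends uniformly to
$$W_\psi=\Delta\psi-|\nabla\psi|^2-\alpha S=e^{-\psi}Le^{\psi}.$$
So the curvature term $-\alpha S$ can be exchanged for $Lw/w$, where $w=e^\psi$, at no cost in bias. Under the assumptions of Section 3, optimizing over $\psi$ gives sharp bounds.

## 3. The minimax risk in $L_2(M)$

For $Q>0$ define
$$\Sigma(f_0)=\Big\{f\in L_2: f\ge0,\ \int f=1,\ \|D^s(f-f_0)\|^2\le Q\Big\},\qquad R_n(f_0)=\inf_{\hat f}\sup_{f\in\Sigma(f_0)}\mathbb E_f\|\hat f-f\|^2,$$
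where the infimum is over all estimators. Put
$$h_n=\Big(\frac{c_1}{nQ}\Big)^{1/(2s+m)},\qquad P_n=\Big(1+\frac{2s}m\Big)Qh_n^{2s},\qquad\kappa=\frac{s(m+s)}{m+s-2}.$$
Direct calculation gives
$$P_n=\min_{h>0}\Big\{Qh^{2s}+\frac{c_0}{nh^m}\Big\},\qquad \frac{c_2h_n^{2-m}}n=\kappa h_n^2P_n,\tag{3}$$
with the minimum attained at $h_n$. Define the second-order coefficient $\Lambda_n(f_0)$ by
$$R_n(f_0)=P_n\big(1-\kappa h_n^2\Lambda_n(f_0)\big).$$

**Theorem 2.** *Let $M$ have bounded geometry, $m\ge3$ and $s>1$. Let $f_0=u^2$ with $u\in C_c^\infty(M)$ and $\|u\|=1$. Then $\Lambda_n(f_0)\to\mathcal E(u)$. That is,*
$$R_n(f_0)=P_n\Big\{1+\kappa h_n^2\Big(\alpha\int_MSf_0-\frac14\int_{\{f_0>0\}}\frac{|\nabla f_0|^2}{f_0}\Big)+o(h_n^2)\Big\}.$$

On a closed manifold, $\Sigma(0)$ is also the ball centred at the uniform density. This gives the following.

**Corollary 1.** *Let $M$ be closed, $m\ge3$ and $s>1$. If $\bar S$ is the mean of the scalar curvature, then*
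$$R_n(0)=P_n\Big\{1+\frac{ms(m+s)}{6(m+s-2)(m+2s-2)}\,\bar S\,h_n^2+o(h_n^2)\Big\}.$$

On a noncompact manifold the least favourable densities escape to infinity. Let $\lambda_1(p,r)$ be the first Dirichlet eigenvalue of $L$ on the ball $B(p,r)$, and set
$$\lambda_e=\inf\sigma_{\rm ess}(L),\qquad\lambda_\infty=\inf_{r>0}\liminf_{p\to\infty}\lambda_1(p,r).$$

**Theorem 3.** *Let $M$ be noncompact with bounded geometry, $m\ge2$ and $s>2$. Then*
$$\liminf_{n\to\infty}\Lambda_n(0)=\lambda_e,\qquad\limsup_{n\to\infty}\Lambda_n(0)\le\lambda_\infty<\infty .$$
*Suppose in addition that one of the following holds:*

*(i) $\sup_p\operatorname{Vol}B(p,r)=e^{o(r)}$ as $r\to\infty$;*

*(ii) outside compact sets, $M$ is isometric to a manifold whose isometry group acts cocompactly.*

*Then $\lambda_\infty=\lambda_e$, and*
$$R_n(0)=P_n\big\{1-\kappa\lambda_eh_n^2+o(h_n^2)\big\}.\tag{4}$$

**Remark 2.** Remark 3 of [18] suggests that positive scalar curvature lowers the variance. Corollary 1 shows that positive mean scalar curvature raises the minimax risk. The comparison in [18] omits the normalizing factor $C_h$. For a compactly supported kernel profile $T$, this factor is $1-\frac{\omega_{m-1}}{6m}S(x)h^2\int_0^\infty T(t)t^{m+1}dt+o(h^2)$. It therefore contributes at the same order, and it depends on $x$ when $S$ is not constant.

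**Remark 3.** A change of metric on a compact set does not affect (4). If $M$ has finitely many ends, all of them cylinders over closed manifolds $N_i$, then $\lambda_e$ is the least of the ground state energies of $\Delta_{N_i}-\alpha S_{N_i}$. In general this is neither an average nor an extreme value of the curvature.

**Remark 4.** Closed surfaces are not covered by Theorem 2. If $\lambda_e<\lambda_\infty$, we do not claim that $\Lambda_n(0)$ converges. The estimators depend on $s$, $Q$, $f_0$ and the metric.

Theorem 2 also gives a relative efficiency. By Corollary 1, the minimax risk on a flat torus of dimension $m\ge3$ is $P_n(1+o(h_n^2))$. Let $n'$ be the least sample size that achieves this risk over $\Sigma(u^2)$ on $M$. Since $P_n$ is proportional to $n^{-2s/(2s+m)}$,
$$\frac{n'}n=1-\frac{(2s+m)\kappa}{2s}\,\mathcal E(u)\,h_n^2+o(h_n^2).$$

## Appendix A. Riemannian geometry and spectral theory

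We use the following standard facts.

**(A1)** (See [5,26].) For integer $j\ge0$, the norm $\|(1+D)^jv\|$ is equivalent to $\sum_{i\le j}\|\nabla^iv\|$. The Sobolev embeddings hold, and
$$\sup_x\|\nabla_x^jE_\mu(x,\cdot)\|\le C_j\langle\mu\rangle^{j+m/2}.$$
Volumes of unit balls are bounded above and below. Every set has a smooth cutoff with values in $[0,1]$, equal to $1$ on the set and supported in its $1$-neighbourhood, with derivative bounds independent of the set.

**(A2)** (Hadamard parametrix; see [17, Section 17.4], [27], [16].) If $F$ is even and $\hat F$ is supported in $[-t,t]$, then $F(D)(x,y)=0$ for $d(x,y)>t$. Put $\mathcal D=-\frac1{2\mu}\frac d{d\mu}$. There is $\iota>0$, with $2\iota$ less than the injectivity radius, such that the following holds. For each $l$ there is $j_0$ such that, for even Schwartz $F$ with $\hat F$ supported in $[-\iota,\iota]$ and $d(x,y)\le2\iota$,
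$$F(D)(x,y)=\sum_{j\le j_0}U_j(x,y)\,(\mathcal D^jF)^\vee(\exp_x^{-1}y)+\int\hat F(t)\mathcal R(t,x,y)\,dt.\tag{5}$$
Here the $U_j$ are smooth, $U_0=1+O(d^2)$, $U_1(x,x)=S(x)/6$, and $|\mathcal R|+|\nabla_x\mathcal R|\le C|t|^l$. A consequence is
$$(E_{\mu+1}-E_\mu)(x,x)\le C\langle\mu\rangle^{m-1}.\tag{6}$$
The construction is local and uses finitely many derivatives of the metric in normal coordinates. All bounds are therefore uniform on $M$.

**(A3)** (See [23,8].) For noncompact $M$, $\lambda_e$ is the supremum over compact sets $K$ of
$$\inf\{\mathcal E(v):v\in C_c^\infty(M\setminus K),\ \|v\|=1\}.$$
Compactly supported potentials do not change the essential spectrum. We also use the IMS formula: if $\sum\eta_i^2=1$, then $\sum\mathcal E(\eta_iv)=\mathcal E(v)+\int v^2\sum|\nabla\eta_i|^2$.

**(A4)** (See [11].) If $M$ is noncompact, $q$ is smooth and $\Delta+q\ge0$, then $(\Delta+q)w=0$ has a positive solution. If $q$ and its derivatives are bounded, the Harnack and Schauder estimates give $|\nabla^jw|\le C_jw$ for every positive solution. The constants depend only on $M$ and the bounds for $q$.

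Given constants $C_0,C_1,\dots$, we say that $u\in C_c^\infty(M)$ has *size* $V$ if $\|u\|=1$, $|\nabla^ju|\le C_jV^{-1/2}$ for all $j\ge0$, and the $1$-neighbourhood of $\operatorname{supp}u$ has volume at most $C_0V$.

**Lemma 3.** *Let $M$ be noncompact and $\varepsilon>0$. With constants $C_j$ depending only on $M$, $s$ and $\varepsilon$, the following hold.*

*(a) Some admissible $\psi$ has $W_\psi=\lambda_e-\varepsilon$ outside a compact set.*

*(b) There are functions of sizes $V_i\to\infty$ with $\mathcal E\le\lambda_e+2\varepsilon$.*

*(c) For every integer $V\ge1$ there is a function of size $V$ with $\mathcal E\le\lambda_\infty+\varepsilon$.*

*(d) Under (i) or (ii) of Theorem 3, $\lambda_\infty=\lambda_e$.*

**Proof.** (a) By (A3) and the IMS formula, there is $0\le\varphi\in C_c^\infty(M)$ with $L+\varphi\ge\lambda_e-\varepsilon$. By (A4), the equation $(L+\varphi)w=(\lambda_e-\varepsilon)w$ has a positive solution, and $\psi=\log w$ is admissible.

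For (b) and (c) we use *superposition*. Suppose a sequence of functions of size $1$ has $\mathcal E\le\lambda$ and supports leaving every compact set. Add $V$ of them with disjoint supports and divide by $\sqrt V$. The result has size $V$ and $\mathcal E\le\lambda$.

(b) By (A3) there is a unit vector $v\in C_c^\infty$, supported arbitrarily far from $\operatorname{supp}\varphi$ and from any given compact set, with $\mathcal E(v)<\lambda_e+\varepsilon$. Let $\zeta$ be a cutoff for $\operatorname{supp}v$, and put $L'=L+\varphi-3\varepsilon\zeta$. Then $\lambda'=\inf\sigma(L')<\lambda_e-2\varepsilon$. So $\lambda'$ is an eigenvalue, with a positive unit eigenfunction $w$. By (A4), $|\nabla^jw|\le C_jw$ uniformly in $v$. In particular $w\to0$ at infinity.

Take $\Theta\in C_c^\infty(-1,1)$ with $\sum_{l\in\mathbb Z}\Theta(t-l)^2=1$, and put $w_l=w\,\Theta(R^{-1}\log w-l)$. Let $\mathcal N_l$ be the open $1$-neighbourhood of $\operatorname{supp}w_l$. On it, $|\log w-Rl|\le R+C$. Hence
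$$\sum_le^{2Rl}\operatorname{Vol}\mathcal N_l\le C_R,\qquad\sum_l\langle L'w_l,w_l\rangle\le\lambda'+CR^{-2},\qquad\sum_l\|w_l\|^2=1 .$$
Fix $R$ with $CR^{-2}\le\varepsilon/2$. By averaging, there are $l$ and a connected component $\mathcal N$ of $\mathcal N_l$ such that $u=w_l1_{\mathcal N}\ne0$ satisfies
$$\langle L'u,u\rangle+\frac{\varepsilon}{2C_R}e^{2Rl}\operatorname{Vol}\mathcal N\le(\lambda'+\varepsilon)\|u\|^2 .$$
Put $V=e^{-2Rl}\|u\|^2$. Since $L'\ge\lambda'$, we get $\operatorname{Vol}\mathcal N\le2C_RV$. Also $|\nabla^ju|\le C_je^{Rl}$. Thus $u/\|u\|$ has size $V$, and $V$ is bounded below.

Moreover $\langle L'u,u\rangle<(\lambda_e-\varepsilon)\|u\|^2$. This gives $\mathcal E(u)\le(\lambda_e+2\varepsilon)\|u\|^2$, and it forces $\mathcal N$ to meet $\operatorname{supp}\zeta$.

Now send $v$ to infinity. If the sizes are unbounded, we are done. Otherwise the sets $\mathcal N$ are connected unions of unit balls with bounded volume, so their diameters are bounded. They then leave every compact set, and superposition applies.

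(c) Choose $r$, points $p_i\to\infty$ and unit vectors $v_i\in C_c^\infty(B(p_i,r))$ with $\mathcal E(v_i)\le\lambda_\infty+\varepsilon/2$. Let $\phi$ be even and Schwartz, with $0\le\phi\le1=\phi(0)$ and $\hat\phi$ supported in $[-1,1]$. The function $\phi(tD)v_i$ is supported in $B(p_i,r+t)$. Its Dirichlet energy is at most that of $v_i$, and it is within $Ct$ of $v_i$ in $L_2$. For fixed $t$, each of its derivatives is bounded uniformly in $i$. Take $t$ small, normalize and superpose.

(d) By (A3), $\lambda_\infty\ge\lambda_e$, and both numbers are unaffected by changes on compact sets. Under (ii), isometries move any test function to infinity, which gives equality.

Under (i), fix $t>0$ and put $\xi_p(x)=(e^{-td(x,p)}-e^{-tr})_+$ and $Z(x)^2=\int\xi_p(x)^2dp$. For large $r$,
$$\int|\nabla\xi_p(x)|^2dp\le2t^2\big(Z(x)^2+e^{-2tr}\operatorname{Vol}B(x,r)\big)\le4t^2Z(x)^2 .$$
So $\eta_p=\xi_p/Z$ satisfies $\int\eta_p^2\,dp=1$ and $\int|\nabla\eta_p|^2dp\le4t^2$. By the IMS formula, for any unit $v\in C_c^\infty$ some ball $B(p,r)$ meeting $\operatorname{supp}v$ has $\lambda_1(p,r)\le\mathcal E(v)+4t^2$. Send $v$ to infinity using (A3), and then let $t\to0$. □

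## Appendix B. Proofs of the theorems

**Proof of Theorem 1.** The bias is $-e^{-B}A(f-f_0)$, and $e^{-B}$ is orthogonal. This proves the first assertion. For the second, we have
$$n\int\operatorname{Var}\hat f_n=\int\|K_h(\cdot,y)\|^2f(y)\,dy-\|K_hf\|^2.$$
Put $e_y=E_{1/h}(\cdot,y)$. By (A1), $\|e_y\|^2\le Ch^{-m}$ and $\|B\|_{\rm op}\le Ch$. Hence
$$\|K_h(\cdot,y)\|^2=\|e^Be_y-Ae_y\|^2=\|(I-A)e_y\|^2+2\langle e_y,BAe_y\rangle+\langle Be_y,BAe_y\rangle+O(h^{3-m}).\tag{7}$$
The first term is $\Phi(hD)(y,y)+O(h^s\log^{s+m}(1/h))$, and Lemma 2 applies to it.

Let $p_0$ and $p_1$ be the kernels at $(\cdot,y)$ of $\gamma(hD)$ and $\gamma_1(hD)$, where $\gamma_1=r^s\gamma$. For small $h$, integration by parts gives
$$\langle e_y,BAe_y\rangle=h^2\langle Yp_1,p_0\rangle=h^2\int\langle\nabla\psi,\ p_1\nabla p_0-p_0\nabla p_1\rangle .$$
By Lemma 1 we may replace $p_0$ and $p_1$ by their radial approximations, with error $O(h^{3-m})$. In polar coordinates $\exp_y(t\xi)$, the volume element is $(1+O(t^2))t^{m-1}dt\,d\xi$, and
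$$\partial_t\psi=\langle\nabla\psi(y),\xi\rangle+t\operatorname{Hess}\psi(y)(\xi,\xi)+O(t^2).$$
The spherical mean of $\partial_t\psi$ is therefore $-t\Delta\psi(y)/m+O(t^2)$. By Plancherel's formula,
$$\int_{\mathbb R^m}v\cdot(\check\gamma_1\nabla\check\gamma-\check\gamma\nabla\check\gamma_1)\,dv=\omega\int(\gamma\gamma_1'-\gamma_1\gamma')r^mdr=\omega s\int\gamma^2r^{m+s-1}dr .$$
So the second term of (7) is $-c_2\theta_2\Delta\psi(y)h^{2-m}+O(h^{3-m})$.

For the third term, write $\gamma(hD)$ as a Fourier integral of $e^{ith^2\Delta}$. Since $[\Delta,Y]$ has order two, Duhamel's formula gives $\|[\gamma(hD),Y]v\|\le C\|v\|$ whenever $v=E_{1/h}v$. Hence, up to $O(h^{3-m})$, the third term is $h^4\langle Y\gamma(hD)p_0,Y\gamma(hD)p_1\rangle$. By Lemma 1 this equals, up to the same error,
$$\frac{4\omega}m|\nabla\psi(y)|^2h^{2-m}\int\gamma^4r^{m+s+1}dr=c_2\theta_4|\nabla\psi(y)|^2h^{2-m}.$$
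All estimates are uniform in $y$. □

Both lower bounds come from the next proposition. It uses a Gaussian prior as in [24] and the van Trees inequality [12]. Shrinking the prior until it fits into the Sobolev ball would lose too much in low dimensions. We instead correct each draw by a random dilation with mean zero.

**Proposition 1.** *Let $n\to\infty$ along a sequence, and assume one of the following.*

*(I) $m\ge3$, $s>1$, $u\in C_c^\infty(M)$ is a fixed unit vector, $V=1$ and $f_0=u^2$.*

*(II) $m\ge2$, $s>2$, $f_0=0$, and $u=u_n$ has size $V\asymp h_n^{-2}\log n$, with constants independent of $n$.*

*Then $\Lambda_n(f_0)\le\mathcal E(u)+o(1)$.*

**Proof.** Put $\ell=\log n$, $\Omega=\operatorname{supp}u$ and $\delta=h_n^{2/(m+s)}/\ell$. Estimates are uniform in $h\in[h_n/2,2h_n]$, and $h$ is chosen in Step 2. Note that $h/\delta\to0$. Let
$$a(r)=\big(\max(r,\delta)^{-s}-1\big)_+,\qquad k=\frac a{1+a},\qquad J=1_{[1/2,\infty)}.$$
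The same letters denote these functions of $hD$, and $u$ also denotes multiplication by $u$. Put $T=(hD)^su\,a^{1/2}$ and $\tau=\|T\|_{\rm HS}^2$.

*Step 1: traces.* We show that
$$\operatorname{tr}(uku)-\tau=c_0h^{-m}-c_2h^{2-m}\big(\mathcal E(u)+o(1)\big),\tag{8}$$
$$\tau\sim c_1h^{-m},\quad\|TJ\|_{\rm HS}^2\asymp h^{-m},\quad\|T\|_{\rm op}\le CV^{-1/2},\quad\|[k,u]\|_{\rm HS}^2\le Ch^{2-m}.\tag{9}$$

Define a symmetric positive measure on $[0,\infty)^2$ by $\nu(I\times I')=\|1_I(hD)\,u\,1_{I'}(hD)\|_{\rm HS}^2$. The $j$-fold commutator $\operatorname{ad}_\Delta^ju$ is a differential operator of order $j$, with coefficients $O(V^{-1/2})$ supported in $\Omega$. By (A1), for $\rho\ge h$,
$$\int_{r'\le\rho}(r^2-r'^2)^{2j}d\nu=h^{4j}\|(\operatorname{ad}_\Delta^ju)E_{\rho/h}\|_{\rm HS}^2\le C_jh^{2j-m}\rho^{2j+m}.\tag{10}$$
Lemma 1 gives the leading terms of $\|u\phi(hD)\|_{\rm HS}^2$ and $\|[\Delta,u]\phi(hD)\|_{\rm HS}^2$. The cases $j=1,2$ of (10) give concentration on the diagonal. Pass to a subsequence along which $\|\nabla u\|^2$ converges. Then, vaguely,
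$$h^m\nu\to\omega r^{m-1}dr,\qquad h^{m-2}(r^2-r'^2)^2\nu\to\frac{4\omega}m\big(\lim\|\nabla u\|^2\big)r^{m+1}dr,\tag{11}$$
where both limits are carried by $\{r=r'\}$. The second marginals converge in the same way.

By symmetry of $\nu$,
$$\tau-\operatorname{tr}\big(u(hD)^{2s}au\big)=\frac12\int\Gamma\,d\nu,\qquad\Gamma=(r^{2s}-r'^{2s})\big(a(r')-a(r)\big)\ge0 .$$
Consider $r'\le r$. There $\Gamma=0$ unless $r>\delta$ and $r'<1$. Split this region into the pieces $\rho/2<\max(r',\delta)\le\rho$, where $\rho=2^i\delta\le2$ and $i\ge0$.

- Where $r\le2r'$, we have $\Gamma\le C\rho^{s-4}(r^2-r'^2)^2$. By (10), this part contributes at most $Ch^{2-m}\rho^{m+s-2}$.
- Where $r>2r'$, we have $\Gamma\le C\rho^{s-4j}(r^2-r'^2)^{2j}$ for a fixed integer $j\ge s$. This part contributes at most $Ch^{2-m}\rho^{m+s-2}(h/\delta)^2$.

The second parts sum to $o(h^{2-m})$. The first parts with $\rho\le\rho_0$ sum to $O(h^{2-m}\rho_0^{m+s-2})$. On what remains, $\Gamma/(r^2-r'^2)^2$ is bounded, independent of $n$ for large $n$, and continuous except at $(1,1)$. Its diagonal value is $\frac12s^2r^{s-4}1_{r<1}$. Using (11) and letting $\rho_0\to0$, we obtain
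$$\tau-\operatorname{tr}\big(u(hD)^{2s}au\big)=c_2h^{2-m}\big(\|\nabla u\|^2+o(1)\big).\tag{12}$$
Every subsequence has a further subsequence of the kind used, so (12) holds along the whole sequence.

The function $k-r^{2s}a$ equals $\Phi$ for $r\ge\delta$ and differs from it by $O(\delta^s)$ for $r<\delta$. By (A1), the difference contributes $O(\delta^{m+s}h^{-m})=o(h^{2-m})$ to the trace. Lemma 2 and (12) now give (8).

The first two claims of (9) follow from (11), (12) and $\omega\int_0^1(r^s-r^{2s})r^{m-1}dr=c_1$. For the third, Leibniz's rule and interpolation give $\|D^s(uv)\|\le CV^{-1/2}\|(1+D)^sv\|$, and $(h+r)^sa(r)^{1/2}$ is bounded. For the fourth, $(k(r)-k(r'))^2\le C\rho^{-2}(r^2-r'^2)^2$ on each piece above, and we sum (10).

*Step 2: the prior.* Let $z$ be Gaussian white noise on $M$, with i.i.d. standard normal coordinates $z_j$ in an orthonormal basis $(e_j)$. Put $N=Vh^{-m}$ and
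$$q_0=\|Tz\|^2,\quad q_1=\langle Tz,TJz\rangle,\quad q_2=\|TJz\|^2,\quad t=\frac{\tau-q_0}{2\mathbb Eq_1}.$$
Here $\mathbb Eq_1=\mathbb Eq_2=\|TJ\|^2_{\rm HS}$. By (9), the operators defining these quadratic forms have Hilbert–Schmidt norm $O(h^{-m}N^{-1/2})$. Thus $\mathbb Et=0$ and $\mathbb Et^2=O(1/N)$. Define
$$G_1=n^{-1/2}a^{1/2}z,\quad G_2=n^{-1/2}a^{1/2}Jz,\quad G=G_1+tG_2,\quad\tilde G=G-\langle u,G\rangle u .$$

By (A1) and dyadic summation, $G_i(x)$ and $h\nabla G_i(x)$ have variance at most $Ch^{2s}\ell\,\delta^{-(s-m)_+}$. The number $s-(s-m)_+/(s+m)$ exceeds $1$ in case (I) and exceeds $2$ in case (II). Choose a smaller number $s'$ with the same property, and put $\sigma=h_n^{s'}$. In both cases,
$$V\sigma^2\ell=o(h^2),\qquad\ell^4/N=o(h^2),\qquad1/V=o(h^{2-m}).\tag{13}$$
Let
$$\Xi=\max\Big\{\max_{i=0,1,2}\frac{|q_i-\mathbb Eq_i|}{\ell^2h^{-m}N^{-1/2}},\ \max_{i=1,2}\frac{\sup_\Omega|G_i|}{\sigma}\Big\}.$$
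The set $\Omega$ is covered by $O(N)$ balls of radius $h$. The Hanson–Wright inequality, Dudley's bound and Gaussian concentration (see [13]) give $\mathbb P(\Xi\ge1)=O(h^\infty)$.

By (A1) there is a smooth compactly supported density $\zeta$ with $\zeta\ge1/(CV)$ on $\Omega$ and each Sobolev norm $O(V^{-1/2})$. Put
$$\beta=h_n^2/\ell,\qquad b=(1-\beta)u^2+\beta\zeta,\qquad f_z=b+\min\{1,(2-\Xi)_+\}\,u\tilde G .$$
On $\{\Xi\le2\}$ we have $|\tilde G|\le C\sigma$ on $\Omega$. Hence $|u\tilde G|/b\le C\sigma(V/\beta)^{1/2}=o(1)$ there. Since $\int u\tilde G=0$, every $f_z$ is a density for large $n$.

On $\{\Xi\le2\}$, the choice of $t$ gives
$$nh^{2s}\|D^s(uG)\|^2=\tau+2t(q_1-\mathbb Eq_1)+t^2q_2=\tau\big(1+O(\ell^4/N)\big).$$
Write $b+u\tilde G-f_0=uG+b_1$, where $b_1=b-f_0-\langle u,G\rangle u^2$. Each Sobolev norm of $b_1$ is $o(h)$, and $\|uG\|\le C\sigma=o(h)$. Bounding the cross term by $\|D^{2s}b_1\|\,\|uG\|$, we get
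$$\|D^s(b+u\tilde G-f_0)\|^2\le\frac{\tau}{nh^{2s}}+\varepsilon_nh_n^2,$$
where $\varepsilon_n\to0$ does not depend on $z$ or $h$. The quantity $\tau/(nh^{2s})$ is continuous in $h$ and asymptotic to $Q(h_n/h)^{2s+m}$. So we can choose $h\sim h_n$ with
$$\tau/n=h^{2s}(Q-\varepsilon_nh_n^2).\tag{14}$$
Since $b\in\Sigma(f_0)$ and this set is convex, $f_z\in\Sigma(f_0)$ for almost every $z$.

*Step 3: the Bayes risk.* The map $z\mapsto f_z$ is Lipschitz in $L_2$ directions; denote its derivative by $f_z'$. For every Hilbert–Schmidt operator $H$ and every estimator $\hat f$,
$$\mathbb E\|\hat f-f_z\|^2\ge2\mathbb E\operatorname{tr}(f_z'H^*)-\|H\|_{\rm HS}^2-n\,\mathbb E\int_\Omega\frac{\|(f_z'H^*)(x,\cdot)\|^2}{f_z(x)}dx.\tag{15}$$
This is the van Trees inequality. To check it, suppose first that only finitely many $He_j$ are nonzero, and put
$$\xi=\sum_j\Big(\sum_i\partial_{z_j}\log f_z(X_i)-z_j\Big)He_j.$$
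Integration by parts gives $\mathbb E\langle\hat f-f_z,\xi\rangle=\mathbb E\operatorname{tr}(f_z'H^*)$, and $\mathbb E\|\xi\|^2$ is the sum of the two subtracted terms. Now use $\|v\|^2\ge2\langle v,\xi\rangle-\|\xi\|^2$. General $H$ follows by approximation.

Take $H=n^{-1/2}u\,a^{1/2}(1+a)^{-1}$, so that
$$n\|H\|_{\rm HS}^2=\operatorname{tr}\big(u(k-k^2)u\big).\tag{16}$$
On $\{\Xi>2\}$, $f_z'=0$. On $\{1\le\Xi\le2\}$, the integrands on the right of (15) are bounded by a power of $n$, so this event contributes $O(h^\infty)$. On $\mathcal G=\{\Xi<1\}$, we have $nf_z'H^*=u(Z_0+Z_1)$, where
$$Z_0=(1+tJ)ku,\qquad Z_1=-(u\otimes u)Z_0+(I-u\otimes u)\big[(1_\Omega a^{1/2}Jz)\otimes(n^{1/2}H\nabla t)\big]$$
and $v\otimes w=\langle w,\cdot\rangle v$.

On $\mathcal G$, (9) gives $\|\nabla t\|=\|T^*Tz\|/\mathbb Eq_1\le CN^{-1/2}$. Also $\mathbb E\|1_\Omega a^{1/2}Jz\|^2\le CN$, and on $\mathcal G$ the operators $u$, $Z_0$ and $n^{1/2}H$ have norm $O(V^{-1/2})$. Hence $\mathbb E1_{\mathcal G}\|Z_1\|_{\rm op}^2\le C/V$. Since $Z_1$ has rank at most two and $u^2/f_z\le C$, deleting $Z_1$ changes the right side of (15) by $O(1/(nV))$. As $\mathbb Et=0$, it follows that
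$$n\,\mathbb E\operatorname{tr}(f_z'H^*)=\operatorname{tr}(uku)+O(1/V).\tag{17}$$

It remains to bound
$$\mathcal I=\mathbb E1_{\mathcal G}\int_\Omega\frac{u^2}{f_z}\|Z_0(x,\cdot)\|^2dx.$$
Both $\Xi$ and $Z_0$ are even in $z$, while $\tilde G$ is odd. So we may replace $u^2/f_z$ by
$$\frac{u^2b}{b^2-u^2\tilde G^2}\le1+2\beta+\frac{C\sigma^2}b .$$
From $\mathbb Et=0$ and $\mathbb Et^2=O(1/N)$ we get $\mathbb E\|Z_0\|_{\rm HS}^2=\operatorname{tr}(uk^2u)+O(1/V)$. Next, $ku=uk+[k,u]$, so by (9) and (13),
$$\sigma^2\int_\Omega\frac{\|(ku)(x,\cdot)\|^2}{b(x)}dx\le C\sigma^2\Big(Vh^{-m}+\frac V\beta h^{2-m}\Big)=o(h^{2-m}).$$
The corresponding term for $tJku$ has expectation $O(1/V)$, because $\sigma^2/b=o(1)$ on $\Omega$. Therefore
$$\mathcal I\le\operatorname{tr}(uk^2u)+o(h^{2-m}).\tag{18}$$

Combining (13) and (15)–(18) gives $nR_n(f_0)\ge\operatorname{tr}(uku)-o(h^{2-m})$. By (8) and (14),
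$$R_n(f_0)\ge Qh^{2s}+\frac{c_0}{nh^m}-\frac{c_2h^{2-m}}n\big(\mathcal E(u)+o(1)\big).$$
Since $h\sim h_n$, (3) completes the proof. □

**Proof of Theorem 2.** We first derive an upper bound for any centre $f_0$, with $M$ noncompact if $f_0=0$. Fix an admissible $\psi$ and $\varepsilon>0$. Take $h=h_n$, and take $\chi$ with $\theta_2$ and $\theta_4$ close enough to $1$. By Theorem 1 and (3), for large $n$ and all $f\in\Sigma(f_0)$,
$$\mathbb E\|\hat f_n-f\|^2\le P_n\Big\{1-\kappa h^2\Big(\int W_\psi f-\varepsilon\Big)\Big\}-h^{2s}\|D^sE_{\log(1/h)}(f-f_0)\|^2 .$$
If the last squared norm exceeds $h$, the risk is at most $P_n(1-h/C)$, which is better than we need.

So consider $f_n\in\Sigma(f_0)$ for which it is at most $h$, and put $g_n=f_n-f_0$. For each $\mu>0$,
$$\|(I-E_\mu)g_n\|\le\mu^{-s}h^{1/2}+Q^{1/2}\log^{-s}(1/h)\to0 .$$
By (A1), $\|E_1g_n\|\le C\|g_n\|_{L_1}\le2C$. Also $E_0g_n=0$: on a closed manifold $\int g_n=0$, and on a noncompact one the volume is infinite and $E_0=0$. Since $E_\mu\to E_0$ strongly as $\mu\downarrow0$, it follows that $g_n\to0$ weakly in $L_2$. Letting $\varepsilon\to0$, we obtain
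$$\liminf_n\Lambda_n(f_0)\ge\inf\Big\{\liminf_n\int W_\psi f_n:\ f_n\text{ densities},\ f_n\to f_0\text{ weakly in }L_2\Big\}.\tag{19}$$

Now let $f_0=u^2$. For any sequence in (19), $\int_{\operatorname{supp}u}f_n\to1$. Since $W_\psi$ is bounded,
$$\int W_\psi f_n\to\int W_\psi u^2=\mathcal E(u)-\int|\nabla u-u\nabla\psi|^2 .$$
Take $\psi=\frac12\log(u^2+t)$ with $t>0$, which is admissible. Then $\nabla u-u\nabla\psi=t\nabla u/(u^2+t)$. This tends to $0$ in $L_2$ as $t\downarrow0$, because $\nabla u=0$ almost everywhere on $\{u=0\}$. Hence $\liminf\Lambda_n(f_0)\ge\mathcal E(u)$. Proposition 1(I) gives $\limsup\Lambda_n(f_0)\le\mathcal E(u)$. □

**Proof of Theorem 3.** Take $\psi$ from Lemma 3(a). If densities tend weakly to $0$, their mass on each compact set tends to $0$. So (19) gives $\liminf\Lambda_n(0)\ge\lambda_e-\varepsilon$.

For the sizes $V_i$ of Lemma 3(b), choose $n_i$ with $h_{n_i}^{-2}\log n_i\asymp V_i$. Proposition 1(II) along this sequence gives $\liminf\Lambda_n(0)\le\lambda_e+2\varepsilon$.

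Lemma 3(c) with $V=\lceil h_n^{-2}\log n\rceil$ and Proposition 1(II) give $\limsup\Lambda_n(0)\le\lambda_\infty+\varepsilon$. Here $\lambda_\infty$ is finite by bounded geometry.

Let $\varepsilon\to0$ in these three bounds. The last assertion follows from Lemma 3(d). □
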